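Claude

*Autonomous unpublished manuscript*

*Research Note*

# The Growth Rate of Rational Contract Paths in Multiagent Negotiation

## Abstract

We ask how many individually rational deals may be needed to carry out a reallocation of $m$ resources among $n$ agents, given that the deals are restricted in form and that the reallocation can be achieved with them. When each deal moves one resource, we show that the worst case is $\Theta(n^m)$ for every fixed $n$. The previous lower bound was $\Omega(2^m)$. When each deal involves at most $k$ agents, for fixed $2\le k<n$, we show that the worst case is $(n/k^{k/n})^m$ up to a factor polynomial in $m$. The previous lower bound, due to Dunne, was about $2^{2m/(k(k+1))}$. As in his theorem, the hard reallocation takes one deal among $k+1$ agents and cannot be achieved by rational deals among $k-1$. For fixed $n=k+1\ge3$ we obtain the exact order, $\Theta\big(\binom{m}{\lfloor m/n\rfloor}\big)$. All the lower bounds hold with monotone utility functions.

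## 1. Introduction

Agents that negotiate without a central authority change their holdings through a succession of deals. A practical protocol keeps each deal small, and cautious agents accept a deal only if it brings an immediate benefit. The effect of combining these requirements has been studied by Sandholm (1998), Dunne (2005) and Endriss and Maudet (2005) in the following model.

**Definition 1** *A* setting *consists of agents $A_1,\dots,A_n$, a set $\mathcal R$ of $m$ resources, and utility functions $u_i:2^{\mathcal R}\to\mathbb Q$. An* allocation *is a partition $P=\langle P_1,\dots,P_n\rangle$ of $\mathcal R$ into possibly empty* bundles*. Its* welfare *is $\sigma(P)=\sum_i u_i(P_i)$. The setting is* monotone *if $u_i(S)\le u_i(T)$ for all $i$ and all $S\subseteq T$.*

Sandholm showed that some beneficial reallocations cannot be divided into beneficial single-resource transfers. Dunne showed that those which can be divided may need $\Omega(2^m)$ transfers, or $\Omega(2^{m/2})$ in monotone settings. He also proved an exponential lower bound for deals with a bounded number of participants. None of these lower bounds grows with $n$, although there are $n^m$ allocations.

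We determine the rate of exponential growth under both restrictions, for every fixed number of agents. The obstacle is that an agent's utility depends only on its own bundle. With two agents, one bundle determines the allocation, so welfare can be prescribed freely. With more agents, only $n2^m$ utility values are available to control $n^m$ allocations.

### 1.1 Preliminary Definitions

**Definition 2** *A* deal *is a pair $\delta=\langle P,Q\rangle$ of distinct allocations. It* involves *$A_i$ if $P_i\ne Q_i$. It is an* $O$-contract *if exactly one resource changes owner, an* $M(k)$-contract *if it involves at most $k$ agents, and* individually rational *(IR) if $\sigma(Q)>\sigma(P)$. A* contract path realising $\delta$ *is a sequence of deals leading from $P$ to $Q$. Its* length *is the number of deals.*

**Definition 3** *$L_k(\delta)$ is the least length of a path of IR $M(k)$-contracts realising $\delta$, and is undefined if there is no such path. Its largest defined value, over all settings with $n$ agents and $m$ resources and all IR deals $\delta$, is $\rho_k(n,m)$. The corresponding maximum for $O$-contracts is $\rho_O(n,m)$.*

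A function on allocations, with values in an abelian group, is *separable* if it is given in the form $f(P)=\sum_i f_i(P_i)$. We call the $f_i$ its *terms*. Every separable rational function is the welfare of a setting. A *box* is a set of allocations of the form $\{P: P_i\in F_i\text{ for all }i\}$.

We call $A_1$ the *broker*. A *broker deal* involves the broker and exactly one other agent. A constant added to a separable function is always placed in the broker's term.

Two elementary observations are used throughout.

**Lemma 1** *For every setting there is a monotone setting with the same agents, resources and IR deals.*

*Proof.* Add $C|S|$ to each $u_i(S)$. For large $C$ the utilities become monotone, and the welfare of every allocation rises by $Cm$. □

We may therefore ignore monotonicity in the constructions.

**Lemma 2** *Suppose that any two allocations in a set $X$ form an $O$-contract. Then a shortest IR $O$-contract path meets $X$ at most twice. The same holds for $M(k)$-contracts.*

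*Proof.* If there were three visits, a single permitted IR deal would lead from the first to the third. □

Section 2 treats $O$-contracts and Section 3 treats $M(k)$-contracts. Section 4 compares the results with earlier work, and Section 5 lists the remaining questions.

## 2. Bounds on Path Length – $O$-contracts

### 2.1 Overview

We treat the owners of the resources as the digits of a counter in base $n$, operated by the broker. Every other agent must hold an even number of certain resources unless the broker has lent it a key. At most one key is on loan at a time, so the digits can change only through the broker. Tokens held by the broker record which kind of transfer is in progress. There are only $12n$ kinds, however long the counter is, and this is why only a constant factor is lost.

### 2.2 $O$-contract Paths with $n$ Agents

**Theorem 1** *For $n\ge2$ and $m\ge14n$,*
$$n^{m-14n}\le\rho_O(n,m)<2n^{m-1}.$$
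*The lower bound holds in a monotone setting.*

*Proof.* For the upper bound, group the allocations by the owners of the first $m-1$ resources and apply Lemma 2.

For the lower bound put $d=m-14n+1$. We use *counter resources* $r_0,\dots,r_d$, *parity resources* $p_2,\dots,p_n$, *keys* $q_2,\dots,q_n$, and $12n$ *tokens*.

**The counter.** Let $\omega_0=0$ and $\omega_j=n^{j-1}$ for $j\ge1$. Define a separable function $v$ by letting $r_j$ contribute $(n-i)\omega_j$ when $A_i$ holds it. Initially $A_n$ holds all the counter resources.

Round $N$, for $0\le N\le n^d-2$, begins with $v=N$ and with $r_0$ held by $A_n$. Let $j\ge1$ be least such that the broker does not hold $r_j$, and let $A_a$ be its owner. The broker makes single-resource *transfers* in five stages.

1. It takes $r_0$ from $A_n$.
2. It gives $r_{j-1}$ to $A_n$.
3. It takes $r_j$ from $A_a$.
4. If $a>2$, it gives $r_j$ to $A_{a-1}$.
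5. It gives $r_{j-2},\dots,r_0$ to $A_n$, in this order.

The round increases $v$ by $\omega_j-(n-1)\sum_{t<j}\omega_t=1$.

The broker's *word* is the binary string $y_0\cdots y_d$ with $y_j=1$ exactly when the broker holds $r_j$. A transfer has two *end words*, a lower and an upper one, the upper having one more 1. Let $l$ be the number of leading ones in the lower word. The description of a round gives the following table, in which $w$ is a common suffix.

| Stage | Lower word | Upper word | $v-N$ at the lower end |
|---|---|---|---|
| 1 | $0w$ | $1w$ | $0$ |
| 2 | $1^l00w$ | $1^l10w$ | $-(n-1)\omega_l$ |
| 3 | $1^l00w$ | $1^l01w$ | $-(n-1)\omega_l$ |
| 4 | $1^l00w$ | $1^l01w$ | $\omega_{l+1}-(n-1)\omega_l$ |
| 5 | $1^l00w$ | $1^l10w$ | $1+(n-1)\sum_{t<l}\omega_t$ |

The *colour* of a transfer consists of its stage, the broker's partner, $l\bmod2$, and the number of ones in its lower word modulo 3. There are $3+(n-1)+(n-2)=2n$ possible pairs of stage and partner, so each colour $c$ can be given its own token $z_c$. Consecutive transfers have different colours.

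The colour and one end word determine whether that word is lower or upper, by the residue modulo 3. They then determine $l$ and the other end word. We also have the following property.

> (∗) If two words are end words of transfers of colour $c$ and differ in one position, then they are the two end words of a single transfer of colour $c$.

Indeed, the residues show that the smaller word $y$ is a lower word and the larger word $y'$ is an upper word. In stage 1 they must therefore differ at position 0. In the other stages $y=1^l00w$, so $y'$ has $l+1$ leading ones if the change is at position $l$, and $l$ leading ones otherwise. In stages 2 and 5, the parity recorded in $c$ forces the change to be at position $l$. In stages 3 and 4 it forbids this. Then $y'$ begins with $1^l0$, and hence with $1^l01$. This proves (∗).

Give a transfer in round $N$ the *time* $\theta=N+s/10$ if it is in stage $s\le4$, and $\theta=N+\frac12+\frac1{l+3}$ if it is in stage 5. Times increase strictly, with gaps smaller than 1. By the table, the value of $\theta-v$ at either end of a transfer depends only on the colour $c$ and the word $y$ at that end. Call it $\psi(c,y)$.

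**The path.** Call an agent *even* if it holds an even number of counter and parity resources in total. Initially, place each $p_i$ with $A_1$ or $A_i$ so that $A_2,\dots,A_n$ are even. Give the broker all keys and the token of the first transfer, and give $A_n$ the other tokens.

A transfer of colour $c$ with partner $A_i$ is carried out by four $O$-contracts between $A_1$ and $A_i$: lend $q_i$, move the counter resource, move $p_i$, and return $q_i$. Number the five allocations in this sequence as *phases* $0,\dots,4$. If another transfer follows, of colour $c'$, the broker takes $z_{c'}$ from $A_n$ and then gives $z_c$ to $A_n$. This defines an $O$-contract path $\Delta$, from $P$ to $Q$ say.

The broker's bundle determines the phase. Its token and word show whether the counter resource has moved, and its keys show whether $q_i$ is on loan. Phases 2 and 3 are distinguished by the broker's own parity, since all other agents are even in phase 3 and exactly one is odd in phase 2.

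Let $\eta$ be one tenth of the smallest gap between times. For a broker's bundle $S$ occurring on $\Delta$, with word $y$, put
$$\beta(S)=\begin{cases}\psi(c,y)+\pi\eta&\text{if $z_c$ is the only token in $S$ and the phase is $\pi$},\\ \tfrac12\big(\psi(c,y)+\psi(c',y)\big)&\text{if $S$ contains two tokens $z_c,z_{c'}$.}\end{cases}$$
Then $v+\beta$ increases strictly along $\Delta$, by more than $n^d-2$ in total. Moreover, $|\beta(S)-\psi(c,y)|<\frac12$ whenever $z_c\in S$.

Let $W$ be the box in which the broker has a bundle occurring on $\Delta$, and every other $A_i$ is even or holds $q_i$. It contains $\Delta$. Choose utilities with $\sigma=v+\beta$ on $W$, and give a sufficiently negative utility to every bundle that violates its owner's condition. Then $\Delta$ is an IR path, and every IR path from $P$ stays in $W$.

**The lower bound.** We claim that an $O$-contract within $W$ changes $\sigma$ by at most 1.

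Suppose first that the resource moved is not a counter resource. Then $v$ and $y$ are unchanged. The broker's token sets before and after are nonempty and differ in at most one element, so they share a token $z_c$. Both values of $\beta$ are within $\frac12$ of $\psi(c,y)$.

Suppose next that a counter resource moves. Each participant changes parity, so each participant other than the broker must hold its key. Hence the broker has a single token $z_c$, and the deal is between the broker and the partner named in $c$. By (∗), the deal has the same effect on $y$ and $v$ as a transfer of colour $c$ or its reverse. It therefore preserves $v+\psi(c,y)$, and changes $\sigma$ by at most $4\eta$.

Every IR $O$-contract path from $P$ to $Q$ thus has length at least $n^d-1\ge n^{m-14n}$. □

## 3. $M(k)$-contract Paths

For $2\le k<n$ put
$$\lambda=\frac{n}{k^{k/n}}.$$
Our main result is the following.

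**Theorem 2** *Fix $2\le k<n$. There is a constant $b=b(n,k)$ such that, for all sufficiently large $m$, some monotone setting with $n$ agents and $m$ resources has an IR deal $\delta$ for which*

*a. $L_{k+1}(\delta)=1$;*

*b. $L_k(\delta)$ is defined and is at least $\lambda^m/m^b$;*

*c. $L_{k-1}(\delta)$ is undefined.*

*Conversely, $\rho_k(n,m)<2\binom nk\lambda^m$ for every $m\ge1$.*

Part (c) is automatic when $k=2$, since no deal involves only one agent.

The proof rests on three ideas. First, an IR path stays between the welfare values of its endpoints, so we can confine it to the zero set of a separable integer function. Second, a random separable function can have nearly $\lambda^d$ zeros on $d$ resources that are *isolated*, meaning that no $M(k)$-contract leads from them to another zero. The agents can enumerate such zeros using $O(d^{3/4})$ further resources as memory. Third, at each enumerated zero the memory is free, and we use it to traverse a smaller instance of the construction.

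Sections 3.1–3.3 carry this out. In them, constants may depend on $n$ and $k$. Section 3.4 gives a sharper result for $n=k+1$ by a separate argument.

### 3.1 Tracks and Programs

**Definition 4** *Let $\Gamma$ be an abelian group. A* $\Gamma$-track *$(h,\phi,s,t)$ consists of a separable $\Gamma$-valued* constraint *$h$, a separable rational* potential *$\phi$, and allocations $s,t$. We require that some path of broker deals from $s$ to $t$ lies in $\{h=0\}$ and strictly increases $\phi$ at each step. The* length *of the track is the least length of a path of $M(k)$-contracts from $s$ to $t$ within $\{h=0\}$, regardless of $\phi$.*

**Lemma 3**

*a. The zero set of a separable $\mathbb Z^r$-valued function is the zero set of a separable $\mathbb Z$-valued function.*

*b. A $(\mathbb Z_q\times\mathbb Z^r)$-track yields a $\mathbb Z$-track of at least the same length on $(n-1)^2$ more resources.*

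*Proof.* For (a), combine the coordinates using powers of a sufficiently large integer.

For (b), represent the terms of the modular coordinate by integers in $[0,q)$, and let $\tilde h$ be their integer sum. The coordinate vanishes exactly when $\tilde h\in\{0,q,\dots,(n-1)q\}$. Add a pile of $n-1$ resources for each $i\ge2$. Let $z\in\{0,\dots,n-1\}$ be the number of new resources held by the broker, reduced modulo $n$. Replace the modular coordinate by $\tilde h-qz$.

New zeros restrict to old zeros, so the length cannot fall. To lift the increasing path, keep pile $i$ divided between $A_1$ and $A_i$. Any deal between these two agents can then also give $z$ its required value. Finally apply (a). □

For a target allocation $a$ of a nonempty set $B$, give a resource the score 2 if it is with its owner under $a$. Otherwise give it 1 if it is with the broker, and 0 if not. Let $\alpha_a$ be the total score divided by $2|B|$. This function is separable, takes values in $[0,1]$, and increases strictly along a suitable path of broker deals from any allocation to $a$.

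The next definition allows the constraint to change during negotiation.

**Definition 5** *A* program *over $\Gamma$ on a resource set $R$ is a finite loopless directed multigraph, whose vertices are called* modes*. Each mode $c$ has a box $X_c$, a separable $\Gamma$-valued constraint $h^c$ and a separable rational potential $\phi^c$. Each arc $e$ from $c$ to $c'$ has a box $X_e\subseteq X_c\cap X_{c'}$, its* guard*. On $X_e$ we require that*

- *$h^{c'}=h^c$ and $\phi^{c'}>\phi^c$;*
- *for every $i$, both $h_i^{c'}(x_i)-h_i^c(x_i)$ and $\phi_i^{c'}(x_i)-\phi_i^c(x_i)$ are constant.*

Arcs with empty guards are ignored. A *state* is a pair $(c,x)$ with $x\in X_c$ and $h^c(x)=0$. A *move* joins states $(c,x)$ and $(c,x')$ for which $\langle x,x'\rangle$ is an $M(k)$-contract. A *switch* joins states $(c,x)$ and $(c',x)$ along an arc whose guard contains $x$, in either direction.

A *walk* is a sequence of moves and switches, and its *cost* is the number of moves. A *run* is a walk whose switches follow the direction of the arcs and whose moves are broker deals that strictly increase the current potential.

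**Lemma 4** *There is a constant $C$ with the following property. Take a program on $R$ with $\mu\ge2$ modes and arcs in total, and a set $G$ of at least $C\log\mu$ further resources. There are allocations $[c]$ of $G$, one for each mode, a separable $(\Gamma\times\mathbb Z)$-valued function $\hat h$, and a separable rational function $\hat\phi$, both defined on allocations $(x,y)$ of $R\cup G$, such that:*

*a. If $x\in X_c$, the terms of $\hat h$ and $\hat\phi$ at $(x,[c])$ are $(h_i^c(x_i),0)$ and $\phi_i^c(x_i)$.*

*b. A run from $(c,x)$ to $(c',x')$ yields a path of broker deals from $(x,[c])$ to $(x',[c'])$ within $\{\hat h=0\}$ that strictly increases $\hat\phi$.*

*c. A path of $\ell$ $M(k)$-contracts from $(x,[c])$ to $(x',[c'])$ within $\{\hat h=0\}$ yields a walk from $(c,x)$ to $(c',x')$ of cost at most $\ell$.*

*d. Suppose two specified modes $c,c'$ have the same box, and the same terms for all agents except the broker. Then we can arrange that $[c]_i=[c']_i$ for all $i>k+1$.*

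*Proof.* Subdivide each arc $e$ from $c$ to $c'$ into a path $c,e^-,e^+,c'$. Call the vertices of the resulting graph *labels*, and give $e^-$ and $e^+$ the box $X_e$. Partition $G$ into sets $G_2,\dots,G_n$ of nearly equal size. In each $G_i$, encode the labels by distinct subsets.

Impose the following conditions, each of which depends on one agent's bundle.

- For $i\ge2$, the set $y_i$ is the code in $G_i$ of a label, and $x_i$ occurs as the bundle of $A_i$ somewhere in that label's box.
- The set $G\setminus y_1$ is a union of codes, one from each $G_i$. The set of their labels, called the *support*, is one label or two neighbouring labels. The bundle $x_1$ occurs as the broker's bundle in the box of each label in the support.

The last coordinate of $\hat h$ counts the agents whose condition fails. The other terms of such agents are set to zero. Suppose from now on that no condition fails. If the support contains a mode $c$, then $x\in X_c$. If it is contained in $\{e^-,e^+\}$, then $x\in X_e$.

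An agent labelled $c$ or $e^-$ uses its terms from mode $c$, and an agent labelled $e^+$ or $c'$ uses those from $c'$. Unless the support is $\{e^-,e^+\}$, all these agents use the same mode, and the broker uses it too. For support $\{e^-,e^+\}$, the broker uses mode $c$ and subtracts the constant differences of Definition 5 for the agents labelled $e^+$. The totals are then $h^c(x)$ and $\phi^c(x)$.

We make one adjustment to the potential when the support contains $e^-$ or $e^+$. Give $c,e^-,e^+,c'$ the positions $0,\frac13,\frac23,1$, and let $\pi$ be the average position of the $n-1$ agents' labels. Let $\varepsilon>0$ be the value of $\phi^{c'}-\phi^c$ on $X_e$. The broker adds $\pi\varepsilon$ if it is using mode $c$, and $(\pi-1)\varepsilon$ if it is using $c'$.

Part (a) is now immediate. For (b), simulate a switch by advancing all labels from $c$ to $e^-$, then to $e^+$, and then to $c'$, one agent at a time. Each step is a broker deal that increases $\hat\phi=\phi^c(x)+\pi\varepsilon$. Moves lift directly.

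For (c), say that a zero $(x,y)$ of $\hat h$ *shows* $c$ if every label in its support is $c$ or subdivides an arc incident with $c$. In that case $(c,x)$ is a state. A zero shows either one mode, or two modes whose states are joined by a switch.

Two zeros related by an $M(k)$-contract have intersecting supports. This is clear if the broker is not involved. If it is involved, one of $A_2,\dots,A_{k+1}$ is not, and that agent keeps its label. Zeros with intersecting supports show a common mode. In that mode their restrictions to $R$ are equal or joined by a move, which proves (c).

For (d), give $c$ and $c'$ the same code in $G_i$ for $i>k+1$. Such an agent's condition and terms remain well defined. The broker can still recover its label, which must equal or neighbour the label of $A_2$, because distinct modes are at distance at least 3. The proof of (c) used distinctness of codes only for $A_2,\dots,A_{k+1}$. □

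### 3.2 Enumerating Isolated Allocations

Let $w$ be a sufficiently large integer. Let $D$ be a set of $d=nw^4$ resources, divided into blocks $B_1,\dots,B_w$ of size $nw^3$. For an allocation $x$ of $D$, write $x[j]$ for its restriction to $B_j$. Put $\kappa=k^k$ and $Z=\kappa^{5w^2}$.

We shall choose distinct primes $q_0,\dots,q_w$ and, on allocations $a$ of each $B_j$,

- a separable function $f_j$ with values in $\mathbb Z_{q_j}$;
- a separable function $g_j$ with values in $\mathbb Z_{q_0}$;
- a *tag* $\tau_j(a)=(\tau_{j,1}(a_1),\dots,\tau_{j,n}(a_n))\in\{1,\dots,Z\}^n$.

Define
$$H(x)=\Big(\sum_j g_j(x[j]),\ f_1(x[1]),\dots,f_w(x[w])\Big)=\sum_jH_j(x[j]),$$
where $H_j$ is the contribution of block $j$. By the Chinese remainder theorem, $H$ takes values in the cyclic group $\mathbb Z_q$, where $q=q_0q_1\cdots q_w$.

For a set $K$ of $k$ agents, let $\Lambda_{j,K}(a)$ be the set of zeros of $f_j$ that give every agent outside $K$ the same bundle as $a$ does. Call $a$ *good* if $f_j(a)=0$ and, for every $K$, the set $\Lambda_{j,K}(a)$ has at most $Z$ members, of which only $a$ has the tag $\tau_j(a)$. Call $x$ *good* if all its blocks are good. A *codeword* is a good allocation that is an isolated zero of $H$.

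**Lemma 5** *The choices can be made so that $q_0=2^{O(w^3)}$ and there are at least $\lambda^d/d^{n+1}$ codewords.*

*Proof.* Call $x$ *typical* if every agent holds exactly $w^4$ resources in total, and between $w^3-w^2$ and $w^3+w^2$ in each block. A uniformly random allocation meets the first condition with probability at least $(d+1)^{-n}$, since equal sizes are the most likely vector of sizes. By Hoeffding's inequality, it fails the second with probability at most $2nw\exp(-2w/n)$. Hence at least $n^d/(2(d+1)^n)$ allocations are typical.

By Bertrand's postulate, for $1\le j\le w$ we can choose a prime
$$2^{-j}\kappa^{w^3-2w^2}<q_j\le2^{1-j}\kappa^{w^3-2w^2}.$$
Put $E=\kappa^{w^4}/(q_1\cdots q_w)$, so that $\kappa^{2w^3}\le E\le\kappa^{3w^3}$. Choose a prime $q_0$ between $2^{n+4}E$ and $2^{n+5}E$. These primes are distinct, and $q\le2^{n+5}\kappa^{w^4}$.

Choose every value of every term of $f_j$ and $g_j$, and every value of every $\tau_{j,i}$, independently and uniformly. Distinct allocations differ in some bundle. The values of $f_j$ at distinct allocations are therefore pairwise independent and uniform, and the same is true of $\sum_jg_j$. Two distinct allocations of a block have equal tags with probability at most $1/Z$.

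Fix a typical $x$ and condition on $H(x)=0$, an event of probability $1/q$. Let $N_{j,K}$ count all allocations of $B_j$ that agree with $x[j]$ outside $K$. It equals $k$ raised to the number of resources that $K$ holds in $x[j]$. Thus
$$\kappa^{w^2}\le N_{j,K}/q_j\le\kappa^{4w^2},\qquad \prod_jN_{j,K}=\kappa^{w^4}.$$

The expected number of members of $\Lambda_{j,K}(x[j])$ other than $x[j]$ is at most $\kappa^{4w^2}$. So this set has more than $Z$ members with probability at most $2\kappa^{-w^2}$. It has another member with the tag of $x[j]$ with probability at most $\kappa^{-w^2}$. Consequently $x$ fails to be good with probability at most $3w2^n\kappa^{-w^2}<\frac14$.

The expected number of other zeros of $H$ that are one $M(k)$-contract from $x$ is at most
$$\sum_K\frac1{q_0}\prod_j\Big(1+\frac{N_{j,K}}{q_j}\Big)\le\frac{2^nE}{q_0}\big(1+\kappa^{-w^2}\big)^w<\frac14 .$$

Each typical allocation is therefore a codeword with probability at least $1/(2q)$. Since $n^d/\kappa^{w^4}=\lambda^d$, the expected number of codewords is at least $\lambda^d/(2^{n+7}(d+1)^n)$. This exceeds $\lambda^d/d^{n+1}$ for large $w$. □

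Fix such a choice. Read the owners of the resources as digits $0,\dots,n-1$ of an integer $\nu(x)$ in base $n$, with the blocks in order and $B_1$ least significant. Then $\nu(x)=\sum_j\nu_j(x[j])$ with each $\nu_j$ separable. List the codewords as $x^{(1)},\dots,x^{(N)}$ in increasing order of $\nu$.

**Lemma 6** *There is a program over $\mathbb Z_q$ on $D$, with $2^{O(w^3)}$ modes and arcs, that has two modes $\mathsf{in}$ and $\mathsf{out}$ with the following properties.*

*a. Their boxes contain all allocations, and both have constraint $H$. Their potentials are $\nu+\frac34$ and $\nu+\frac14$ respectively.*

*b. For $p<N$ there is a run from $(\mathsf{in},x^{(p)})$ to $(\mathsf{out},x^{(p+1)})$.*

*c. If a walk joins two distinct states in these modes, and one of them is at a codeword, then the two states form one of the pairs in (b).*

*Proof.* We first describe a machine and then turn it into a program. The machine is a directed multigraph on *nodes*, with arcs labelled $(j,a,a')$, where $a,a'$ are good allocations of $B_j$. A *configuration* is a node together with a good allocation $x$. An arc can be followed when $x[j]=a$, and it replaces this block by $a'$.

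**Testing.** To decide whether a good $x$ is a codeword, first read its blocks and check that $\sum_jg_j(x[j])=0$. Then go through all $K$ and all $(i_1,\dots,i_w)\in\{1,\dots,Z\}^w$. For each choice, read the blocks again and select member $i_j$ of $\Lambda_{j,K}(x[j])$, counted cyclically in a fixed order. Reject if the selected blocks have $g$-values summing to zero and some selected block differs from that of $x$. Accept if no check rejects. This examines every zero of $H$ within one $M(k)$-contract of $x$.

The test need only remember $K$, the indices, a block number, a partial sum in $\mathbb Z_{q_0}$ and a constant number of bits. It is therefore represented by an acyclic graph of size $2^{O(w^3)}$, with initial node $\mathsf{src}$ and sinks $\mathsf{acc}$ and $\mathsf{rej}$. Each non-sink reads one block $j$ and has one outgoing arc $(j,a,a)$ for each good $a$.

Add a second copy of this graph, with primed names and all arcs reversed, and identify $\mathsf{rej}'$ with $\mathsf{rej}$. For fixed $x$, each non-sink of the original test has exactly one usable outgoing arc, so each undirected component has exactly one sink. Using test arcs in either direction, we thus have two cases.

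- If $x$ is not a codeword, then $\mathsf{src}$ is connected to $\mathsf{src}'$, and to neither $\mathsf{acc}$ nor $\mathsf{acc}'$.
- If $x$ is a codeword, then $\mathsf{src}$ is connected to $\mathsf{acc}$, and $\mathsf{acc}'$ is connected to $\mathsf{src}'$, in two different components.

Each stated connection is also a directed path, in the order given.

**Counting.** Order the good allocations of $B_j$ by $\nu_j$, with first member $\underline a_j$ and last member $\overline a_j$. Put $o_1=\mathsf{src}'$ and add nodes $o_2,\dots,o_w$. For each good $a\ne\overline a_j$, with successor $a^+$, add an arc $(j,a,a^+)$ from $o_j$ to $\mathsf{src}$. For $j<w$, add an arc $(j,\overline a_j,\underline a_j)$ from $o_j$ to $o_{j+1}$.

These arcs lead from $(\mathsf{src}',x)$ to $(\mathsf{src},x^+)$, where $x^+$ is the next good allocation. They make no other connection between configurations at test nodes, because a configuration at $o_j$ with $j\ge2$ has at most one incoming and one outgoing arc.

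It follows that a directed path leads from $(\mathsf{acc}',x^{(p)})$ to $(\mathsf{acc},x^{(p+1)})$. Its undirected component contains no other configuration at $\mathsf{acc}$ or $\mathsf{acc}'$. The components of $(\mathsf{acc},x^{(1)})$ and $(\mathsf{acc}',x^{(N)})$ each contain just one such configuration.

**A potential.** Choose rational numbers $\psi$ on the test nodes that increase along test arcs. Take $\psi(\mathsf{rej})=\frac12$, the other values on the first copy in $(0,\frac14)$, and those on the second copy in $(\frac34,1)$. Choose rationals $\psi(\mathsf{src}')=\xi_1<\dots<\xi_w<1$ and put
$$\psi(o_j)=\xi_j+\sum_{l<j}\big(\nu_l(\overline a_l)-\nu_l(\underline a_l)\big).$$
Then $\nu+\psi$ increases strictly along every machine arc. For an arc from $o_j$ to $\mathsf{src}$, this holds because any increase of $\nu_j$ exceeds the displayed sum over $l$ by at least 1.

**The program.** A *record* on $J\subseteq\{1,\dots,w\}$ consists of tag values $\theta_j$ for $j\in J$ and an element $\gamma\in\mathbb Z_{q_0}$. It specifies the box and the constraint
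$$\{x:\tau_j(x[j])=\theta_j\text{ for all }j\in J\},\qquad \sum_{j\in J}H_j(x[j])-(\gamma,0,\dots,0).$$
In a mode with this box and constraint, a move cannot change a good block $x[j]$ with $j\in J$. The new block would be a member of some $\Lambda_{j,K}(x[j])$ with the same tag.

For each node $u$ and each record on all the blocks, create a mode with potential $\nu+\psi(u)$. A good allocation satisfies exactly one such record, so configurations correspond bijectively to the states of these modes at good allocations.

Consider a machine arc $(j,a,a')$ from $u$ to $u'$, and let $\varepsilon>0$ be its gain in $\nu+\psi$. For each record on the blocks other than $j$, create an *editing mode* with potential
$$\sum_{l\ne j}\nu_l(x[l])+\nu_j(a)+\psi(u)+\frac{\varepsilon}{3}\big(1+\alpha_{a'}(x[j])\big).$$
To *extend* this record by $a$, set $\theta_j=\tau_j(a)$ and add $g_j(a)$ to $\gamma$. The editing mode has one incoming arc, from the mode of $u$ with the record extended by $a$. Its guard requires the recorded tags and $x[j]=a$. It has one outgoing arc, defined in the same way using $u'$ and $a'$. These arcs satisfy Definition 5 because block $j$ is fixed on their guards and $f_j(a)=f_j(a')=0$.

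A machine step is simulated by a run through an editing mode. Conversely, a walk that enters an editing mode at a good allocation cannot change the other blocks. On leaving, it has either returned to the same configuration or traversed one machine arc, forwards or backwards.

Finally, add $\mathsf{in}$ and $\mathsf{out}$ as in (a). Add an arc to $\mathsf{out}$ from each mode of $\mathsf{acc}$ with $\gamma=0$, and an arc from $\mathsf{in}$ to each mode of $\mathsf{acc}'$ with $\gamma=0$. The guards are the boxes of the records. Parts (b) and (c) now follow from the description of the machine's components. There are $2^{O(w^3)}$ machine arcs, and at most $q_0Z^{nw}=2^{O(w^3)}$ records on each $J$, which gives the size bound. □

### 3.3 The Recursive Construction

**Lemma 7** *There is a constant $b$ such that, for every $m\ge2$, some $\mathbb Z$-track on $m$ resources has length at least $\lambda^m/m^b$.*

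*Proof.* Let $(h,\phi,s,t)$ be a $\mathbb Z$-track of length $\ell$ on a set $G$, with $\phi$ rescaled to take values in $(0.4,0.6)$. Suppose that $|G|\ge C_1w^3$, where the constant $C_1$ is large enough for Lemma 4 to apply to the program of Lemma 6 with this same set $G$. Let $\hat h$ and $\hat\phi$ be the resulting functions on $D\cup G$.

Define a new program on $D\cup G$, over $\mathbb Z_q\times\mathbb Z^2$. Its four modes have unrestricted boxes and form a directed cycle in the order shown.

| Mode | Constraint | Potential | Guard of outgoing arc |
|---|---|---|---|
| Traverse | $(H(x),0,h(y))$ | $\nu(x)+\phi(y)$ | $y=t$ |
| Load | $(H(x),0,0)$ | $\nu(x)+0.6+0.1\,\alpha_{[\mathsf{in}]}(y)$ | $y=[\mathsf{in}]$ |
| Advance | $(\hat h(x,y),0)$ | $\hat\phi(x,y)$ | $y=[\mathsf{out}]$ |
| Unload | $(H(x),0,0)$ | $\nu(x)+0.3+0.1\,\alpha_s(y)$ | $y=s$ |

Each guard fixes $y$, so Definition 5 holds by Lemmas 4(a) and 6(a). By Lemmas 4(b) and 6(b), there is a run from $(x^{(1)},s)$ to $(x^{(N)},t)$ that begins and ends in mode Traverse.

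Consider any walk between these two states. Codewords are isolated zeros of $H$, so no move in Traverse, Load or Unload can change a codeword. By Lemmas 4(c) and 6(c), the only connections that Advance provides from codewords are between Load at $x^{(p)}$ and Unload at $x^{(p+1)}$. The reachable states therefore form a chain of pieces: Unload, Traverse and Load at $x^{(1)}$, then Advance, then the same three modes at $x^{(2)}$, and so on, with a dead end in Advance at each extremity.

The walk must cross Traverse from $y=s$ to $y=t$ at each of the $N$ codewords, so its cost is at least $N\ell$. Apply Lemma 4 to the four-mode program, and then Lemma 3(b). For a constant $C_2$, we obtain a $\mathbb Z$-track on $|G|+d+C_2$ resources of length at least $\ell\lambda^d/d^{n+1}$.

Now use induction on $m$. Choose the largest $w$ for which $m'=m-nw^4-C_2$ is at least $C_1w^3$. Then $m'=O(m^{3/4})$. There is an $m_0$, independent of $b$, such that for $m>m_0$ this $w$ is sufficiently large, $2\le m'\le m^{4/5}$, and $\lambda^{C_2}\le m$. The induction hypothesis for $m'$ then gives a track of length at least
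$$\frac{\lambda^{m'}}{m^{4b/5}}\cdot\frac{\lambda^d}{m^{n+1}}\ \ge\ \frac{\lambda^m}{m^{4b/5+n+2}}.$$
This suffices if $b\ge5(n+2)$. For $2\le m\le m_0$, a single broker deal with $h=0$ gives a track of length 1. This suffices if also $2^b\ge\lambda^{m_0}$. □

*Proof of Theorem 2.* We begin with the upper bound. For a set $K$ of $k$ agents, group the allocations into classes according to the bundles of the agents outside $K$. Call a class *large* if $K$ holds at least $km/n$ resources in it. A large class has at least $k^{km/n}$ members, so there are at most $\lambda^m$ large classes for each $K$. Every allocation lies in a large class, obtained by choosing the $k$ largest bundles. Lemma 2 now gives $\rho_k(n,m)<2\binom nk\lambda^m$.

For the lower bound, take a track $(h,\phi,s,t)$ from Lemma 7, with $\phi$ rescaled to take values in $(0,1)$. Form a program $c_0\to c_1\to c_2$ with unrestricted boxes. Its constraints are $h,0,h$, its potentials are $\phi,\ 1+\alpha_s,\ \phi+2$, and its guards are $\{t\}$ and $\{s\}$, in this order. There is a run from $(c_0,s)$ to $(c_2,s)$, and every walk between these states must traverse the original track.

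Apply Lemma 4, using part (d) for $c_0$ and $c_2$, and then Lemma 3(a). With a constant number of extra resources we obtain a $\mathbb Z$-track $(h',\phi',s',t')$ that is at least as long. Its endpoints differ only in the bundles of $A_1,\dots,A_{k+1}$. Rescale $\phi'$ to take values in $[0,1]$.

Add resources $z_2,\dots,z_k$. Let $\zeta$ equal 0 when the broker holds all of them, and 1 when each $z_i$ is held by $A_i$. Make it very negative in all other cases. This can be done separably: the broker gains 1 for holding none and is penalised for holding some but not all, and any other $A_i$ is penalised for holding a $z_j$ with $j\ne i$. Define the welfare by
$$\sigma=3h'+\phi'+\zeta .$$
Let $P$ extend $s'$ by the placement with $\zeta=0$, let $Q$ extend $t'$ by the placement with $\zeta=1$, and put $\delta=\langle P,Q\rangle$. This deal is IR and involves only agents among $A_1,\dots,A_{k+1}$, which proves (a).

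The increasing path of the track, followed by one deal that distributes the $z_i$, shows that $L_k(\delta)$ is defined. On any IR path from $P$ to $Q$ we have $0\le\sigma\le2$. For a sufficiently large penalty this forces one of the two specified placements. It then forces $|3h'|\le2$, and so $h'=0$. Hence $L_k(\delta)$ is at least the length of the track. Only a constant number of resources have been added, so (b) follows for all large $m$ after increasing $b$.

Finally, some deal on any such path must pass directly from the first placement to the second. That deal involves all of $A_1,\dots,A_k$, which proves (c). Lemma 1 makes the setting monotone. □

### 3.4 The Case $n=k+1$

When a deal may involve all but one of the agents, the polynomial gap can be closed.

**Theorem 3** *Let $n=k+1\ge3$, $s=\lfloor m/n\rfloor$ and $N=\binom{ns}{s}$, and suppose that $N\ge36n$. Some monotone setting with $n$ agents and $m$ resources has an IR deal $\delta$ with*
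$$L_{k+1}(\delta)=1,\qquad L_k(\delta)\ge\frac N{18n}-1,\qquad L_{k-1}(\delta)\text{ undefined}.$$
*Conversely, $\rho_k(n,m)<11nN$. In particular, $\rho_{n-1}(n,m)=\Theta\big(\binom m{\lfloor m/n\rfloor}\big)$ for fixed $n\ge3$.*

*Proof.* We have $N\le\binom ms\le(\frac n{n-1})^{n-1}N<2.72N$. Every allocation gives some agent at most $s$ resources. By Lemma 2, a given agent has a given bundle at most twice on a shortest path. Such a path therefore contains at most $2n\sum_{j\le s}\binom mj\le4n\binom ms<11nN$ allocations.

For the lower bound, set aside $m-ns$ resources, which stay with $A_1$ on the path we construct. Form a hypergraph whose $nN$ vertices are the pairs $(i,S)$, where $S$ is an $s$-subset of the other resources. Its edges are the allocations of those resources into $n$ bundles of size $s$.

For distinct vertices $v,v'$, let $M_{vv'}$ be the probability that a uniformly random edge through $v$ contains $v'$, and put $M_{vv}=0$. Then $M=(J-I)\otimes A$. Here $J$ is the $n\times n$ all-ones matrix, and $A$ is the adjacency matrix of the disjointness (Kneser) graph on $s$-sets, divided by its degree. The eigenvalues of $A$ are
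$$\mu_j=(-1)^j\binom{(n-1)s-j}{s-j}\Big/\binom{(n-1)s}{s},\qquad0\le j\le s,$$
with $\mu_0=1$ simple (Lovász, 1979). Thus $|\mu_j|\le(n-1)^{-j}$.

The eigenvalues of $M$ are $(n-1)\mu_j$ and $-\mu_j$. Apart from the eigenvalue $n-1$ on constant vectors, all are at most $1/(n-1)\le\frac12$. Hence every vertex set $V$ satisfies
$$\mathbf 1_V^{\mathsf T}M\mathbf 1_V\le|V|^2/N+|V|/2 .$$

Perform a depth-first search, starting with one vertex on a stack. If the top vertex lies in an edge whose other $n-1$ vertices have never been pushed, push these as a *batch*. Otherwise pop the top vertex.

Let $V$ be the set of vertices pushed so far. Every edge through a popped vertex $v$ contains another vertex of $V$, so $(M\mathbf 1_V)_v\ge1$. The stack therefore has at least $|V|(\frac12-|V|/N)$ vertices. In particular, the search continues until $|V|$ first reaches $N/4$. At that moment $|V|\le N/3$, so the stack has at least $N/18$ vertices.

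Let $E_1,\dots,E_T$ be the edges whose batches then still meet the stack, in order of use. Since $nT\ge1+(n-1)T\ge N/18$, we have $T\ge N/(18n)\ge2$. Each $E_{t+1}$ consists of its own batch and one vertex from the batch of $E_t$. So consecutive edges share exactly one vertex, and other pairs are disjoint. As $n\ge3$, each $E_t$ has a *private* vertex lying in no other of these edges.

Restore the resources set aside, and represent each allocation of $\mathcal R$ by its incidence vector on pairs (agent, bundle). Suppose that such a vector is a linear combination of the vectors of $E_1,\dots,E_T$. The private coordinates show that every coefficient is 0 or 1. Summing all coordinates shows that the coefficients add up to 1. The allocation is therefore one of the $E_t$.

A generic rational linear functional vanishing on this span, scaled to be integral, is thus a separable integer function $h$ whose zeros are exactly $E_1,\dots,E_T$. Give one private vertex of $E_t$ the weight $t/T$, for each $t$, and give all other pairs weight zero. This defines a separable function $\phi$ with values in $[0,n]$.

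Put $\sigma=(n+1)h+\phi$ and $\delta=\langle E_1,E_T\rangle$. Only the $E_t$ have welfare in $[0,1]$, and $\sigma(E_t)=t/T$. Consecutive ones differ in exactly $k$ bundles, and all other pairs differ in $k+1$. Hence $L_{k+1}(\delta)=1$, $L_k(\delta)=T-1$, and $L_{k-1}(\delta)$ is undefined. Lemma 1 completes the proof. □

## 4. Related Work

The closest earlier bounds on shortest IR paths are the following.

a. Sandholm (1998) proved $\rho_O(n,m)\le n^m-(n-1)m$. Theorem 1 shows that this has the right order for every fixed $n$.

b. Dunne (2005, Theorems 3 and 4, Corollary 2) proved $\rho_O(n,m)\ge\frac{77}{256}2^m-2$ for $m\ge7$, and a bound $\Omega(2^{m/2})$ for monotone settings. He used the induced paths in hypercubes, or snakes, of Abbott and Katchalski (1991). The snakes of Taylor (2026) raise the first bound to $\frac{17}{48}2^m$ for $m\ge21$. For $n=2$ these constants are better than ours, and Lemma 1 transfers them to monotone settings. For every $n\ge3$, Theorem 1 improves the exponential base.

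c. Dunne (2005, Theorem 6) introduced the three-way separation in Theorem 2. In our indexing, where $k$ is one less than his, his lower bound is $2^{\lfloor2m/(k(k+1))\rfloor}-1$ for all $n>k$. His Theorem 7, whose proof is outlined, has half this exponent for monotone settings. We know of no later improvement.

| $(n,k)$ | $(3,2)$ | $(4,2)$ | $(4,3)$ | $(10,2)$ | $(10,9)$ |
|---|---|---|---|---|---|
| Base in Dunne's Theorem 6 | 1.260 | 1.260 | 1.122 | 1.260 | 1.016 |
| Optimal base $\lambda$ | 1.890 | 2.828 | 1.755 | 8.706 | 1.384 |

*Table 1: Exponential bases for IR $M(k)$-contract paths.*

Endriss and Maudet (2005) showed that a sequence of unrestricted IR deals can have length $n^m-1$. That result concerns longest paths and does not exclude shortcuts. Wojciechowski (2005) constructed induced cycles of length $\Omega(n^{m-1})$ in the graph of $O$-contracts. For $n\ge3$, an induced path does not by itself provide a separable welfare function that forces the agents to follow it.

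Several of our tools have precedents. Dunne and Chevaleyre (2008) encoded computation in negotiation to prove that reachability by rational deals is PSPACE-complete. Lemma 5 uses random binning in the manner of Slepian and Wolf (1973), with inner and outer checks as in concatenated codes (Forney, 1966). Running the test backwards in Lemma 6 follows Bennett (1973). Depth-first search is a standard way to obtain long paths from expansion; see, for example, Krivelevich and Sudakov (2013).

## 5. Conclusions and Further Work

For a fixed number of agents, the worst-case length of a shortest IR path has exponential base $n$ for $O$-contracts, and $n/k^{k/n}$ for $M(k)$-contracts with $2\le k<n$. Monotonicity does not affect either quantity.

Three questions remain. First, for $n>k+1$ our bounds differ by a polynomial factor, and the exact order is open. Second, the bounds in Theorem 1 differ by a factor $n^{O(n)}$, and we do not know the correct dependence on $n$. Third, we have treated only individual rationality. Under cooperative rationality no agent may lose and some agent must gain, so every path has length less than $n2^m$. The growth rates for such money-free criteria must therefore differ from ours in general.
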